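# CERTIFIED UNLEARNING WITHOUT NOISE: PROMPTING A BLACK-BOX BAYESIAN TEACHER WITH ITS OWN MISTAKES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A student distilled from a frozen teacher inherits the influence of data that is later deleted. We show how to remove this influence through queries when the teacher is a Bayesian predictor that conditions on labeled examples in its prompt. Its prior and likelihood model may be unknown. For every such teacher and every forget set, a random prompt of wrongly labeled forget inputs reproduces the retrained posterior exactly. The law of this prompt is the limit of a Markov chain that only appends and erases the teacher's own mistakes. Any student that learns from $N$ sampled teacher labels thereby obtains a $(0,\delta)$-certificate against retraining both teacher and student, with no added noise.

Suppose that the $m$ forget labels have probability at least $p$ under every parameter, and that the posterior logits satisfy a Poincaré inequality with constant $C_P$. The number of queries is then polynomial in $m$, $N$, $1/p$, $C_P$ and $\log(1/\delta)$. This covers softmax teachers with bounded logits and a log-concave prior, in any dimension. We also prove two limits. A prior that mixes just two log-concave measures can force $2^{\Omega(m)}$ queries, and some teachers require prompts of length $\Omega(m)$.

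## 1 INTRODUCTION

Certified unlearning asks for a model that cannot be told apart from one trained without the deleted records (Guo et al., 2020). Distillation makes this harder. Even if the student is retrained on the retained data, its supervision comes from a teacher that has seen the deleted records.

Anonymous (2026) posed this problem for a teacher that can be queried but cannot be inspected or retrained. Their method, CKDU, bounds how far retraining could move the teacher and hides that distance with Gaussian noise on the student. The teacher's contribution is masked but never subtracted, so the noise grows with the bound on the deletion's influence. This leaves a basic question: **can queries to the original teacher produce the answers of the retrained teacher?**

We answer it for teachers that learn in context by Bayesian conditioning. The access model differs from that of CKDU, since a query may carry labeled examples in a prompt. A prompt can only add evidence, and the student knows neither the prior nor the likelihood. Nevertheless, adding evidence suffices to remove it.

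We illustrate this on one input with a binary label. Let the prior density of $a=\Pr(y=1)$ be $2(1-a)$. The teacher has seen one label $1$, which must be forgotten.

| Teacher | Probability of answering 1 |
|---|---|
| (a) Original | $1/2$ |
| (b) Retrained | $1/3$ |
| (c) Original, prompted with one flipped label | $2/5$ |
| (d) Original, prompted with $k$ flipped labels, $k\sim\nu$ | $1/3$ |

In row (d), $\nu(k)=\frac{2}{(k+2)(k+3)}$ is the law of the number of wrong guesses that a model drawn from the retrained posterior makes before guessing the deleted label. The prompted teacher answers 1 with probability $\frac{2}{k+4}$, which averages to $1/3$.

The law $\nu$ appears to require the retrained teacher. However, $\nu(k+1)/\nu(k)=\frac{k+2}{k+4}$ is exactly the probability that the prompted original teacher makes a mistake. A chain that keeps new mistakes and erases old ones therefore converges to $\nu$.

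Our contributions are as follows.

- **Exact removal.** For every Bayesian teacher and every forget set, including a whole class, the retrained posterior is an explicit mixture of prompted posteriors (Thm. 5.1).
- **A certificate without noise.** Using only sampled answers, we certify any student that learns from sampled teacher labels. The parameter $\delta$ tends to zero with the running time (Thm. 5.2).
- **Polynomial cost.** Under a probability floor and a Poincaré inequality, the cost is polynomial in $m$ and logarithmic in $1/\delta$ (Thm. 5.4). For log-concave softmax teachers with bounded logits, it depends on neither the teacher's dimension nor the size of its training set (Cor. 5.5).
- **Lower bounds.** With only a constant probability floor, the worst-case query cost is $2^{\Theta(m)}$. Two log-concave components already give the lower bound (Thm. 6.1). Under the same floor our prompts have expected length $O(m)$, and length $\Omega(m)$ can be necessary (Thm. 6.2).

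## 2 RELATED WORKS

Certified unlearning methods usually work with the parameters and gradients of the trained model (Guo et al., 2020; Chien et al., 2024; Koloskova et al., 2025). For distillation, PURGE retrains parts of a sharded teacher (Quan et al., 2025). CKDU treats a frozen, stable, SGD-trained teacher without prompts (Anonymous, 2026). Its teacher class and ours are incomparable.

The idea of placing relabeled forget examples in a prompt is due to Pawelczyk et al. (2024), who evaluate it empirically on language models. Basu Roy Chowdhury et al. (2026) revise responses at inference time using conformal prediction. We know of no earlier prompting method with a proved certificate against retraining. Bayesian conditioning is a standard model of in-context learning (Xie et al., 2022) and the training target of prior-fitted networks (Müller et al., 2022). Language models can deviate from it (Falck et al., 2024).

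Bayesian unlearning divides the posterior by the likelihood of the forget set, exactly or approximately (Nguyen et al., 2020; Fu et al., 2022; Bermudez et al., 2026; Montcho et al., 2026). These methods need the posterior, or samples from it, together with the likelihood. Our student has none of these.

Two of our tools have close antecedents. Adams et al. (2009) and Rao et al. (2016) cancel an intractable normalizer by imputing the rejected proposals of a rejection sampler. This is the geometric series behind Thm. 5.1, and Adams et al. also use insertion and deletion moves. Their samplers hold the parameter and evaluate likelihoods, and the convergence bound of Rao et al. is exponential in the number of observations. In our chain the parameter is integrated out, and a single teacher answer performs the acceptance step. Our mixing proof splits the variance of a mixture into two parts, as in Chen et al. (2021).

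## 3 PROBLEM FORMULATION

Inputs lie in $\mathcal X$ and labels in $[K]$. The training set is $\mathcal D=\mathcal D_r+\mathcal D_u$, where $+$ joins lists and $\mathcal D_u=((x_u,y_u))_{u=1}^m$ is the forget set.

**Definition 3.1 (Bayesian teacher).** A teacher consists of a prior $\pi$ on a measurable parameter space and a model $p_\theta(y\mid x)>0$. For a finite list $S$ of examples, put
$$L_S(\theta)=\prod_{(x,y)\in S}p_\theta(y\mid x),\qquad \pi_S(d\theta)\propto L_S(\theta)\,\pi(d\theta),\qquad f_S(y\mid x)=\int p_\theta(y\mid x)\,\pi_S(d\theta).$$
A *query* consists of a prompt $c$, which is a list of labeled examples, and an input $x$. It returns a fresh label drawn from $f_{\mathcal D+c}(\cdot\mid x)$. Queries do not change the teacher.

The mechanism knows $\mathcal D_r$ and $\mathcal D_u$. It does not know the parameter space, the prior or the model. The prior may encode private pretraining, and the model may be any network.

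A student algorithm $\mathcal A_S(\mathcal D_r,f)$ receives $\mathcal D_r$ and draws at most $N\ge1$ labels from $f(\cdot\mid x)$, at inputs that it may choose adaptively. Its architecture and optimizer are arbitrary. The usual distillation gradient is affine in the teacher's probabilities, so sampled labels estimate it without bias.

**Definition 3.2 (Certificate).** A mechanism with output $\mathcal U$ is $(\varepsilon,\delta)$-certified if, for every event $E$,
$$\Pr(\mathcal U\in E)\le e^\varepsilon\Pr(\mathcal A_S(\mathcal D_r,f_{\mathcal D_r})\in E)+\delta,$$
and the same holds with the two outputs exchanged.

This is Definition 3.1 of Anonymous (2026), with the certifying algorithm fixed to be the unperturbed retrained pipeline. A $(0,\delta)$-certificate bounds the total variation (TV) distance by $\delta$. It therefore guarantees the utility of retraining as well as forgetting.

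## 4 METHODOLOGY

Let $\mathcal D_j$ be $\mathcal D$ without its first $j$ forget examples, and write $\pi_j=\pi_{\mathcal D_j}$. Thus $\pi_0$ is the original posterior and $\pi_m$ is the retrained one. Put
$$a_u(\theta)=p_\theta(y_u\mid x_u),\qquad \underline a_j(\theta)=\min_{u\le j}a_u(\theta),\qquad q_j=f_{\mathcal D_j}(y_j\mid x_j).$$
The following assumptions are used only to bound the cost.

**Assumption 4.1 (Probability floor).** There is $p\in(0,1)$ such that $a_u(\theta)\ge p$ for all $u$ and $\pi$-almost all $\theta$.

**Assumption 4.2 (Poincaré inequality).** Write $p_\theta(\cdot\mid x_u)=\mathrm{softmax}(z_u(\theta))$. For each $j\in[m]$, the law of $z=(z_1,\dots,z_j)$ under $\pi_j$ satisfies $\mathrm{Var}\,\Phi(z)\le C_P\,\mathbb E\|\nabla\Phi(z)\|^2$ for all bounded $C^1$ functions $\Phi$.

The second assumption concerns only the logits at the forget inputs. If each $z_u$ is $L$-Lipschitz in the weights, and each $\pi_j$ has Poincaré constant $C_w$ in weight space, it holds with $C_P=mL^2C_w$.

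**Corrective prompts.** Let $\mathcal C_j$ be the set of tuples $c=(c_1,\dots,c_j)$ in which $c_u$ is a finite word over $[K]\setminus\{y_u\}$. As a prompt, $c$ contains one example $(x_u,y)$ for each letter $y$ of $c_u$. We embed $\mathcal C_{j-1}$ in $\mathcal C_j$ by leaving $c_j$ empty. Define
$$\nu_{j,\theta}(c)=L_c(\theta)\prod_{u\le j}a_u(\theta),\qquad \nu_j(c)=\int\nu_{j,\theta}(c)\,\pi_j(d\theta).\tag{1}$$
These are probability laws. Under $\nu_{j,\theta}$ the words are independent, and $c_u$ records the draws from $p_\theta(\cdot\mid x_u)$ that precede the first occurrence of $y_u$.

**Sampling the prompt.** One step of the chain $P_j$ on $\mathcal C_j$ chooses $u\in[j]$ uniformly and does one of the following.

- With probability $1/4$, query the teacher at $x_u$ with prompt $c$. If the answer differs from $y_u$, append it to $c_u$.
- With probability $1/4$, erase the last letter of $c_u$, if there is one.
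- With probability $1/2$, do nothing.

**Algorithm 1.** Distillation with corrective prompts.

**Require:** $\mathcal D_r$, $\mathcal D_u$, teacher queries, student algorithm $\mathcal A_S$, step count $t$.

1. Let $c$ be the empty prompt.
2. For $j=1,\dots,m$, update $c$ by $t$ steps of $P_j$.
3. Run $\mathcal A_S$ on $\mathcal D_r$. Whenever it requests a label at $x$, give it the teacher's answer to $(c,x)$, and then update $c$ by $t$ steps of $P_m$.
4. Discard $c$ and return the student.

## 5 THEORETICAL PRINCIPLES

We first show that corrective prompts remove the forget set exactly. We then reduce the certificate to the mixing of the chain, and finally bound the mixing time.

**Theorem 5.1 (Exact removal).** *For every Bayesian teacher and every $j\in[m]$:*

*(i) $\pi_j=\sum_{c\in\mathcal C_j}\nu_j(c)\,\pi_{\mathcal D+c}$. In particular, $\mathbb E_{c\sim\nu_m}f_{\mathcal D+c}(y\mid x)=f_{\mathcal D_r}(y\mid x)$ for all $x,y$.*

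*(ii) $P_j$ is reversible with respect to $\nu_j$.*

*(iii) $\nu_j(\mathcal C_{j-1})=q_j$ and $\nu_j(\cdot\mid\mathcal C_{j-1})=\nu_{j-1}$.*

*Proof.* See App. B.1. □

We measure mixing by
$$\zeta_t=\max_{j\in[m]}\ \sup_{F:\mathcal C_j\to[0,1]}\ \mathbb E_{\nu_j}\big|P_j^tF-\mathbb E_{\nu_j}F\big|.$$

**Theorem 5.2 (Certificate for every Bayesian teacher).** *Algorithm 1 makes at most $(m+N)t+N$ queries and is $(0,\delta_t)$-certified, where*
$$\delta_t=\frac{\zeta_t}{2}\Big(NK+\sum_{j=1}^m\frac1{q_j}\Big).$$
*Moreover, $\zeta_t\to0$ as $t\to\infty$.*

*Proof.* See App. B.2. □

The words of a prompt are coupled through the unknown posterior, so the rate of convergence is the main issue. The next theorem transfers a Poincaré inequality from the logits, which the student never sees, to the chain on prompts.

**Theorem 5.3 (Mixing).** *The bound $\zeta_t^2\le e^{-t/\tau}+\eta$ holds in each of the following cases.*

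*(a) Under Assumption 4.1, it holds with $\tau=16mp^{-2}(1+p^{-m})$ and $\eta=0$.*

*(b) Under Assumption 4.2, it holds for any threshold $p\in(0,1)$, with*
$$\tau=\frac{16m}{p^2}\Big(1+\frac{C_P}{2p}\Big),\qquad \eta=\max_{j}\ \mathbb E_{\pi_j}\Big[\Big(1+\frac{C_P}{2\underline a_j}\Big)\mathbf 1\{\underline a_j<p\}\Big].$$

*Proof.* See App. C. □

**Theorem 5.4 (End-to-end guarantee).** *Let Assumption 4.1 hold, and let $\delta\in(0,1)$. Take $C_P=\infty$ if Assumption 4.2 is unavailable, and set*
$$\tau=\frac{16m}{p^2}\Big(1+\min\Big\{\frac{C_P}{2p},\ p^{-m}\Big\}\Big),\qquad t=\Big\lceil2\tau\log\frac{NK+m/p}{\delta}\Big\rceil.$$
*Then Algorithm 1 is $(0,\delta)$-certified and makes $O((m+N)t)$ queries. At every step, the prompt has expected length at most $m/p$.*

*Proof.* See App. D.1. □

For a single deletion, the floor alone gives $t=O(p^{-3}\log(NK/(p\delta)))$ for every prior and architecture. A pessimistic value of $p$ or $C_P$ costs queries but no accuracy.

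**Corollary 5.5 (Two teacher families).**

*(a) Let the logits be unknown affine functions of $\theta\in\mathbb R^d$, as for a softmax head on a private backbone. Let the prior be log-concave, with all logits at the forget inputs in $[-B,B]$ on its support. For fixed $B$ and $K$, a $(0,\delta)$-certificate costs*
$$O\big((m+N)\,m^2\log(2mN/\delta)\big)$$
*queries, regardless of $d$ and $|\mathcal D|$.*

*(b) Let the logits have a Gaussian process prior with an unknown kernel, and with covariance at most $vI_K$ at each input. Suppose that $f_{\mathcal D_j}(y_u\mid x_u)\ge q>0$ for all $u\le j\le m$. For fixed $v,q,K$ and any fixed $\kappa>0$, the cost is $O\big((m+N)\,m^2(mN/\delta)^\kappa\big)$.*

*Proof.* See App. D.2. □

**Soft labels and inexact teachers.** For a student that needs soft labels, Algorithm 1 can estimate $f_{\mathcal D_r}$ on the retained inputs to any accuracy, with high probability, by repeated sampling. Under the student assumptions of CKDU, this estimation error replaces the teacher discrepancy in its calibration. Its noise can thus be made arbitrarily small. If each answer is only within TV distance $\xi$ of Def. 3.1, coupling the answers shows that $\delta$ grows by at most $\xi$ times the number of queries.

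## 6 LOWER BOUNDS

In this section labels are binary. Let $\mathcal A_0$ be the student that draws $10^4$ labels at one input $x_0$ and returns their mean. The bounds below hold for this simple student, against every adaptive randomized mechanism.

**Theorem 6.1 (Two log-concave components are hard).** *There is an absolute constant $\lambda<1$ with the following property. For every $m$, there is a family of logistic-regression teachers with logits in $[-1,1]$, each with a prior that is an equal mixture of two log-concave measures. Any mechanism that is $(1,1/4)$-certified for $\mathcal A_0$ on this whole family makes at least $\lambda^{-m}/4$ queries in the worst case, however long its prompts are.*

*If queries instead return probabilities with adversarial additive error at most $\lambda^m$, the bound is $\lambda^{-m/2}/4$.*

*Proof.* See App. E.1. □

These teachers have floor $p=1/4$, so Thm. 5.4 handles them with $2^{O(m)}$ queries. With one log-concave component in place of two, Cor. 5.5(a) gives a polynomial cost.

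**Theorem 6.2 (Prompts are necessary).** *In each of the following cases, no mechanism is $(1,1/4)$-certified for $\mathcal A_0$ on the whole class. This holds even with unlimited queries that return exact probabilities.*

*(a) The teachers are those of Cor. 5.5(a) with $m=1$ and $B=4$, and prompts are empty.*

*(b) The teachers satisfy Assumption 4.1 with $p=1/4$ and $m\ge200$, and each query, including its prompt, involves at most $m/200$ distinct forget inputs.*

*Proof.* See App. E.2. □

## 7 CONCLUSION

A Bayesian teacher that can be prompted can also be made to answer as if it had been retrained. Its own mistakes supply the correction, and the student needs neither added noise nor regularity conditions. Under a constant probability floor, a polynomial Poincaré constant makes the query cost polynomial in the number of deletions. Without such a bound, the worst-case cost is exponential.

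## LIMITATIONS STATEMENT

The results are theoretical, and we report no experiments. Def. 3.1 requires training and prompting to be the same Bayesian update, which we do not claim for networks trained by SGD. Choosing $t$ for a target $\delta$ requires bounds such as $p$ and $C_P$. The certificate covers the released student. It does not cover the prompts, which contain the forget inputs, or the teacher, which is unchanged. The polynomial exponents and the constant $\lambda$ are not optimized.

# APPENDIX

## A STANDARD FACTS

Besides Hoeffding's inequality, we use the following results.

**(F1) Markov chain convergence.** An irreducible aperiodic chain on a countable set with a stationary probability law converges to that law in TV from every state.

**(F2) Efron–Stein.** For independent $W_1,\dots,W_j$, $\mathrm{Var}\,F\le\sum_u\mathbb E\,\mathrm{Var}(F\mid (W_i)_{i\ne u})$.

**(F3) Wald.** Let $X_i$ be i.i.d., bounded and centered, and let $T$ be a stopping time of finite mean. Then $\sum_{i\le T}X_i$ has mean zero and variance $\mathbb ET\cdot\mathrm{Var}\,X_1$.

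**(F4) Log-concave laws** (Kannan et al., 1995; Bobkov, 1999). A log-concave probability law has Poincaré constant at most $C_0$ times the trace of its covariance, where $C_0$ is universal.

**(F5) Strongly log-concave laws** (Bakry et al., 2014). A density proportional to $e^{-\|w\|^2/2-V(w)}$, with $V$ smooth and convex, has Poincaré constant at most 1. Every $L$-Lipschitz $h$ satisfies $\mathbb Ee^{r(h-\mathbb Eh)}\le e^{r^2L^2/2}$ under it, for all real $r$.

## B EXACT REMOVAL AND CERTIFICATION

### B.1 Proof of Theorem 5.1

Put $Z_j=\mathbb E_{\pi_j}\prod_{u\le j}a_u$. By Bayes' rule, $\prod_{u\le j}a_u(\theta)\,\pi_j(d\theta)=Z_j\,\pi_{\mathcal D}(d\theta)$. Multiplying by $L_c(\theta)$ and integrating gives
$$\nu_j(c)=Z_j\int L_c\,d\pi_{\mathcal D},\qquad\text{and hence}\qquad \nu_{j,\theta}(c)\,\pi_j(d\theta)=\nu_j(c)\,\pi_{\mathcal D+c}(d\theta).\tag{2}$$

(i) The words $c_u$ of length $k$ have total likelihood $(1-a_u)^k$, and $\sum_{k\ge0}a_u(1-a_u)^k=1$. Thus $\sum_c\nu_{j,\theta}(c)=1$. Summing the second identity in (2) over $c$ proves the claim.

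(ii) Let $c'$ be $c$ with a letter $y\ne y_u$ appended to $c_u$. By (2), $\nu_j(c')=\nu_j(c)f_{\mathcal D+c}(y\mid x_u)$. The transition probabilities are
$$P_j(c,c')=\frac{f_{\mathcal D+c}(y\mid x_u)}{4j},\qquad P_j(c',c)=\frac1{4j}.$$
Detailed balance follows, since there are no other moves.

(iii) By (2), $\nu_j$ and $\nu_{j-1}$ are proportional on $\mathcal C_{j-1}$. By (1), the word $c_j$ is empty with probability $\mathbb E_{\pi_j}a_j=q_j$. □

### B.2 Proof of Theorem 5.2

Each step of a chain uses at most one query, which gives the query count.

*Building the prompt.* Suppose that stage $j$ starts from $\nu_{j-1}$, and let $F=\mathbf 1_{\mathcal C_{j-1}}$. By Thm. 5.1(iii), the starting law has density $F/q_j$ with respect to $\nu_j$. By reversibility, the density after $t$ steps is $P_j^tF/q_j$. The TV distance from $\nu_j$ is therefore at most $\zeta_t/(2q_j)$. Markov kernels contract TV, so after all stages the prompt is within $\sum_j\zeta_t/(2q_j)$ of $\nu_m$.

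*Answering one request.* Fix $x$ and put $F_y(c)=f_{\mathcal D+c}(y\mid x)$. Start from $c\sim\nu_m$, draw the answer $Y$, and run $t$ steps to reach $C'$. Reversibility gives
$$\Pr(Y=y,\ C'=c')=\sum_c\nu_m(c)F_y(c)P_m^t(c,c')=\nu_m(c')\,P_m^tF_y(c').$$
By Thm. 5.1(i), $\mathbb E_{\nu_m}F_y=f_{\mathcal D_r}(y\mid x)$. The law of $(Y,C')$ is thus within $K\zeta_t/2$ of the product $f_{\mathcal D_r}(\cdot\mid x)\otimes\nu_m$.

*Induction.* Include the student's random coins in its history. Call a joint law of history and prompt *ideal* if the history is that of the retrained pipeline and the prompt is an independent draw from $\nu_m$. Under an ideal law, the next requested input is independent of the prompt. One request therefore maps an ideal law to within $K\zeta_t/2$ of the next ideal law. Contraction and the triangle inequality give total error at most $\delta_t$.

*Convergence.* Each $P_j$ is lazy, and it is irreducible because all predictive probabilities are positive. We have
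$$\zeta_t\le\max_j\ \mathbb E_{c\sim\nu_j}\mathrm{TV}\big(P_j^t(c,\cdot),\nu_j\big).$$
This tends to zero by (F1) and dominated convergence. □

## C PROOF OF THEOREM 5.3

Fix $j$ and write $\nu,\nu_\theta,P,\underline a$ for $\nu_j,\nu_{j,\theta},P_j,\underline a_j$. Let $F:\mathcal C_j\to[0,1]$.

Let $R_u$ erase the last letter of $c_u$, leaving an empty word unchanged, and put $\Delta_uF=F-F\circ R_u$. An edge of the chain with longer endpoint $c'$ carries stationary flow $\nu(c')/(4j)$. The Dirichlet form is therefore
$$\mathcal E(F):=\langle F,(I-P)F\rangle_\nu=\frac1{4j}\sum_u\mathbb E_\nu(\Delta_uF)^2=\frac1{4j}\,\mathbb E_{\pi_j}\sum_u\mathbb E_{\nu_\theta}(\Delta_uF)^2.\tag{3}$$
Put $V_\theta=\mathrm{Var}_{\nu_\theta}F$. The law of total variance gives
$$\mathrm{Var}_\nu F=\mathbb E_{\pi_j}V_\theta+\mathrm{Var}_{\pi_j}\big(\mathbb E_{\nu_\theta}F\big).\tag{4}$$

### C.1 Variance at a fixed parameter

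**Lemma C.1.** $V_\theta\le 4\,\underline a(\theta)^{-2}\sum_u\mathbb E_{\nu_\theta}(\Delta_uF)^2$.

*Proof.* By (F2), it suffices to treat a function $G$ of one word $W$ with stopping probability $a$. Let $R$ erase the last letter, and put $\Delta G=G-G\circ R$, so that $\Delta G(\varnothing)=0$. Telescoping gives
$$G(W)-G(\varnothing)=\sum_{k\ge0}\Delta G(R^kW).$$
For a nonempty word $w$, summing over suffixes of length $k$ gives $\Pr(R^kW=w)=(1-a)^k\Pr(W=w)$. Hence
$$\|\Delta G(R^kW)\|_2=(1-a)^{k/2}\,\|\Delta G(W)\|_2.$$
By Minkowski's inequality,
$$\sqrt{\mathrm{Var}\,G}\le\|G(W)-G(\varnothing)\|_2\le\frac{\|\Delta G(W)\|_2}{1-\sqrt{1-a}}\le\frac2a\,\|\Delta G(W)\|_2.\qquad\square$$

### C.2 Dependence on the logits

The law $\nu_\theta$ depends on $\theta$ only through $z=(z_1,\dots,z_j)$. Write it as $\nu_z$, defined for all $z\in\mathbb R^{jK}$, and put $\Phi(z)=\mathbb E_{\nu_z}F$.

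**Lemma C.2.** *The function $\Phi$ is bounded and $C^1$, and $\|\nabla\Phi(z)\|^2\le\mathrm{Var}_{\nu_z}(F)/(2\underline a(z))$.*

*Proof.* Let $\rho_u=\mathrm{softmax}(z_u)$. Let $Y_{u,1},\dots,Y_{u,T_u}$ be the letters of $c_u$ followed by $y_u$. These are i.i.d. draws from $\rho_u$, stopped at the first $y_u$, so $\mathbb ET_u=1/a_u$. The score is
$$S_u:=\nabla_{z_u}\log\nu_z(c)=\sum_{i\le T_u}(e_{Y_{u,i}}-\rho_u).$$

Near any fixed $z$, the probabilities of the wrong letters at $x_u$ are bounded by numbers whose sum is below 1. The score grows at most linearly in the word length. The series for $\Phi$ and its gradient therefore converge locally uniformly. So $\Phi$ is $C^1$, with $\nabla\Phi=\mathbb E[FS]$.

Fix $h=(h_1,\dots,h_j)$. The variance of $h_u(Y_{u,1})$ is at most
$$\tfrac14\big(\max_yh_u(y)-\min_yh_u(y)\big)^2\le\tfrac12\|h_u\|^2.$$
By independence of the words and (F3), $\langle h,S\rangle$ has mean zero and variance at most $\sum_u\|h_u\|^2/(2a_u)\le\|h\|^2/(2\underline a)$. Cauchy–Schwarz gives
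$$\langle h,\nabla\Phi\rangle^2=\mathrm{Cov}(F,\langle h,S\rangle)^2\le\mathrm{Var}_{\nu_z}(F)\,\frac{\|h\|^2}{2\underline a}.\qquad\square$$

### C.3 Combining the bounds

We claim that in both cases of the theorem,
$$\mathrm{Var}_\nu F\le\tau\,\mathcal E(F)+\eta.\tag{5}$$
Lemma C.1 and (3) give
$$\mathbb E_{\pi_j}\big[V_\theta\mathbf 1\{\underline a\ge p\}\big]\le16mp^{-2}\,\mathcal E(F).\tag{6}$$

*Case (a).* The empty prompt has $\nu_\theta(\varnothing)\ge p^m$, so $(\mathbb E_{\nu_\theta}F-F(\varnothing))^2\le p^{-m}V_\theta$. Since $F(\varnothing)$ does not depend on $\theta$, the last term of (4) is at most $p^{-m}\,\mathbb E_{\pi_j}V_\theta$. Now (6) gives (5).

*Case (b).* Apply Assumption 4.2 and Lemma C.2 to the last term of (4). This gives
$$\mathrm{Var}_\nu F\le\mathbb E_{\pi_j}\Big[\Big(1+\frac{C_P}{2\underline a}\Big)V_\theta\Big].$$
Use (6) on the event $\{\underline a\ge p\}$, and $V_\theta\le1$ on its complement. This proves (5).

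Finally, $P$ is lazy and reversible, so its spectrum lies in $[0,1]$ and $P^2\preceq P$. Hence $\mathrm{Var}_\nu(PF)\le\mathrm{Var}_\nu F-\mathcal E(F)$. Each $P^tF$ takes values in $[0,1]$, so (5) applies to it. With $v_t=\mathrm{Var}_\nu(P^tF)$, we obtain
$$v_{t+1}-\eta\le(1-1/\tau)(v_t-\eta).$$
Since $\tau\ge1$ and $v_0\le1$, we have $v_t\le\eta+e^{-t/\tau}$. Cauchy–Schwarz completes the proof. □

## D END-TO-END BOUNDS

### D.1 Proof of Theorem 5.4

Assumption 4.1 gives $q_j\ge p$, and $\eta=0$ in both cases of Thm. 5.3. Therefore
$$\zeta_t\le e^{-t/(2\tau)}\le\frac{\delta}{NK+m/p},$$
and Thm. 5.2 gives the certificate.

For the prompt length, note that $f_{\mathcal D+c}(y_u\mid x_u)\ge p$ for every $c$. An attempt to append a letter thus succeeds with probability at most $1-p$. Couple $|c_u|$ below a walk that makes the same attempts, with appends succeeding with probability exactly $1-p$. Start this walk from the law $\Pr(k)=p(1-p)^k$, which is stationary for it at every stage. Then $\mathbb E|c_u|\le(1-p)/p$ at all times. □

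### D.2 Proof of Corollary 5.5

(a) Assumption 4.1 holds with $p=e^{-2B}/K$. Softmax likelihoods are log-concave in the logits, so each $\pi_j$ is log-concave. The law of $z$ is an affine image of $\pi_j$, so it is log-concave too. It is supported in $[-B,B]^{jK}$, and (F4) gives $C_P\le C_0mKB^2$. Thus $\tau=O(m^2)$ in Thm. 5.4.

(b) Write the logits at the inputs of $\mathcal D$ as $\mu(x)+A_xw$. Here $w$ is a finite-dimensional standard Gaussian vector under the prior, and $\|A_x\|^2\le v$. Under $\pi_j$, the law of $w$ has the form in (F5). The map $w\mapsto z$ is $\sqrt{mv}$-Lipschitz, so we may take $C_P=mv$.

The function $\ell_u=-\log a_u$ is $\sqrt2$-Lipschitz in $z_u$, hence $\sqrt{2v}$-Lipschitz in $w$. For $u\le j$, (F5) with $r=-1$ gives $q\le\mathbb Ee^{-\ell_u}\le e^{v-\mathbb E\ell_u}$. Applying (F5) again, for $r>0$,
$$\mathbb E_{\pi_j}a_u^{-r}\le q^{-r}e^{r(r+1)v}.$$
Fix $s>0$. Use $\mathbf 1\{\underline a_j<p\}\le(p/\underline a_j)^s$ and $1+C_P/(2\underline a_j)\le(1+mv)/\underline a_j$ to get
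$$\eta\le m(1+mv)\,p^s\,q^{-(s+1)}e^{(s+1)(s+2)v}.$$

Put $\zeta=\delta/(NK+m/q)$. We can choose $p$ with $\eta\le\zeta^2$ and $1/p=O((mN/\delta)^{4/s})$. Then $\tau=O(m^2(mN/\delta)^{12/s})$. For $t=\lceil2\tau\log(1/\zeta)\rceil$, Thm. 5.3(b) gives $\zeta_t\le\sqrt2\,\zeta$, so $\delta_t\le\delta$. Taking $s=24/\kappa$ and absorbing the logarithm proves the claim. □

## E PROOFS OF THE LOWER BOUNDS

Take inputs $x_0,\dots,x_m$, labels in $\{0,1\}$, and $\mathcal D_u=((x_u,1))_{u=1}^m$. Let $\mathcal D_r$ be empty. Padding it with examples on which all parameters agree changes nothing.

Call an output *accurate* if it is within $1/50$ of $f_{\mathcal D_r}(1\mid x_0)$. By Hoeffding's inequality, the retrained student $\mathcal A_0$ is inaccurate with probability at most $2e^{-8}$. A $(1,1/4)$-certified mechanism is therefore accurate with probability at least
$$1-2e^{-7}-\tfrac14>\tfrac12.\tag{7}$$

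Write $\sigma(z)=1/(1+e^{-z})$. We have $\sigma'\ge0.19$ on $[-1,1]$.

### E.1 Proof of Theorem 6.1

**Lemma E.1.** *Let $Z$ be uniform on $[-1,1]$. Let $\ell(z)=\sigma(z)^i\sigma(-z)^k$, where $i,k\ge0$ and $i+k\ge1$. Then $\mathbb E\sqrt{\ell(Z)}\le\lambda\sqrt{\mathbb E\ell(Z)}$ with $\lambda=\sqrt{1-10^{-5}}$.*

*Proof.* Put $g=\sqrt\ell$. Then $(\log g)''=-(i+k)\sigma'/2\le-0.09$. For $z\in[-1,-1/3]$, consider the three values $g(z)$, $g(z+2/3)$ and $g(z+4/3)$. The second difference of their logarithms is at most $-0.09\cdot\frac49=-0.04$. So the smallest value is at most $e^{-0.02}<0.99$ times the largest value $M$.

The variance of the three values is therefore at least $(0.01M)^2/6$. This is at least $10^{-5}$ times their mean square. Their mean is thus at most $\lambda$ times their root mean square. Average over $z$ and apply Jensen's inequality. □

Let $\theta\in[-1,1]^{m+1}$ and $p_\theta(1\mid x_i)=\sigma(\theta_i)$. Let $Q$ be uniform on this cube. For a point $s$ of the cube, teacher $s$ has prior $\frac12Q+\frac12\delta_s$. Both components are log-concave. Its retrained prediction is
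$$f_{\mathcal D_r}(1\mid x_0)=\tfrac14+\tfrac12\sigma(s_0).\tag{8}$$
We compare it with the *null teacher*, whose prior is $Q$.

Fix any prompt $c$, and put $r_c(s)=L_{\mathcal D+c}(s)/\mathbb E_QL_{\mathcal D+c}$. The prompted posterior of teacher $s$ is a mixture of the null teacher's prompted posterior and $\delta_s$. The weight of $\delta_s$ is $r_c/(1+r_c)$. The two teachers' answer probabilities therefore differ by at most $\min\{r_c,\sqrt{r_c}\}$.

The likelihood factors over coordinates. Each coordinate $u\ge1$ carries at least one observation, namely its forget example. Apply Lemma E.1 to these coordinates and Jensen's inequality to coordinate 0. For every $c$, this gives
$$\mathbb E_{s\sim Q}\sqrt{r_c(s)}\le\lambda^m.\tag{9}$$

Now draw $s\sim Q$, and let a mechanism make at most $M$ queries. Run it against the null teacher, independently of $s$. Couple this run with the run against teacher $s$, using the same coins and a maximal coupling of the answers until they first differ. The prompts of the null run are independent of $s$. By (9), the runs differ with probability at most $M\lambda^m$.

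The output of the null run is also independent of $s$. The derivative of (8) in $s_0$ is at least $0.095$. A fixed output is therefore accurate only on an interval of values of $s_0$ of length at most $0.04/0.095<1/2$. Such an interval has probability below $1/4$.

Averaged over $s$, the mechanism is accurate with probability at most $1/4+M\lambda^m$. By (7), $M\ge\lambda^{-m}/4$.

For approximate probabilities, let the oracle return the null teacher's value whenever $r_c(s)\le\lambda^m$. By (9) and Markov's inequality, a query of the null run violates this condition with probability at most $\lambda^{m/2}$. The same argument gives $M\ge\lambda^{-m/2}/4$. □

### E.2 Proof of Theorem 6.2

In each case we build two teachers that give identical answers to all permitted queries, while their retrained predictions at $x_0$ differ by more than $2/50$. The mechanism has the same output law for both. This contradicts (7), because no output is accurate for both.

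(a) Let $\theta\in[-4,4]$ have prior density $\sigma(-\theta)/4$, which is log-concave. Set $p_\theta(1\mid x_1)=\sigma(\theta)$ and $p_\theta(1\mid x_0)=\sigma(\pm\theta)$, with one sign for each teacher.

The posterior is proportional to $\sigma(\theta)\sigma(-\theta)$ and is symmetric. Both teachers thus predict $1/2$ at both inputs. Under the prior,
$$\mathbb E\,\sigma(\theta)=\frac{\sigma(4)-\sigma(-4)}4<\frac14.$$
One retrained prediction is therefore below $1/4$, and the other is above $3/4$.

(b) We use moment matching. Let $\theta=(b,\omega)\in\{\pm1\}\times\{\pm1\}^m$, with
$$p_\theta(1\mid x_0)=\tfrac12+\tfrac b4,\qquad p_\theta(1\mid x_u)=\tfrac12-\tfrac{\omega_u}4.$$
Let $Q$ be the product law with $Q(\omega_u=1)=3/4$. Let $A$ be the event that at least $2m/3$ coordinates equal 1. By Hoeffding's inequality, $A$ has uniform measure at most $e^{-m/18}$, while $Q(A)\ge1-e^{-m/72}\ge0.93$.

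Let $h$ be the part of the Fourier expansion of $\mathbf 1_A$, under the uniform law, of degree at most $m/200$. It has at most $(200e)^{m/200}$ coefficients, each of size at most $e^{-m/18}$. Hence $|h|\le e^{-0.024m}\le0.01$.

Put $g=(\mathbf 1_A-h)/1.01$. Then $|g|\le1$ and $\mathbb E_Qg\ge0.9$. Under the uniform law, $g$ is orthogonal to every function of at most $m/200$ coordinates.

Take the two priors
$$\pi^\pm(b,\omega)=\tfrac12Q(\omega)\big(1\pm b\,g(\omega)\big).$$
For both values of $\omega_u$, we have $Q(\omega_u)\,p_\theta(1\mid x_u)=3/16$. The posteriors are therefore
$$\pi^\pm_{\mathcal D}(b,\omega)=2^{-m-1}\big(1\pm b\,g(\omega)\big).$$

The answer to a query $(c,x)$ is the ratio of the posterior means of $L_c(\theta)p_\theta(y\mid x)$ and $L_c(\theta)$. For a permitted query, both functions depend only on $b$ and on at most $m/200$ coordinates of $\omega$. By orthogonality, the two teachers answer identically. Their retrained predictions at $x_0$ are $\frac12\pm\frac14\mathbb E_Qg$, which differ by at least $0.45$. □
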